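# Quantifying the Unlabeled Data Needed to Eliminate the Tradeoff Between Robustness and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing correct invariances can increase the error of a minimum norm interpolant. Raghunathan et al. (2020) showed that robust self-training (RST) removes this increase in noiseless linear regression, given infinitely many unlabeled inputs. We determine how much of their guarantee any invariant linear estimator can retain with $m$ Gaussian unlabeled inputs. Let $k$ be the number of parameters left free by the labels and invariances, and let $\kappa$ bound the condition number of the covariance. We prove that the tradeoff can be eliminated if and only if $m\ge 2k+1$, for every $\kappa>1$. Below this threshold, we find the smallest achievable ratio of robust to standard error in high dimensions, up to universal constants and with sharp constants near $m=k$. At $m=k$ the ratio is $(\pi^2/4+o(1))\,\kappa/\log^2\kappa$, compared with about $\kappa/4$ without unlabeled data. It is attained by averaging ridge-regularized RST estimators over many scales.

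## 1 Introduction

Training a predictor to be invariant to perturbations often raises its error on unperturbed inputs. Raghunathan et al. (2020) showed that this happens even in noiseless linear regression with an invariant true model. They traced it to a mismatch between the norm that the estimator minimizes and the covariance $\Sigma$ that determines its error. Two of their results remove the tradeoff. It cannot occur when $\Sigma=I$ (their Corollary 1), and RST avoids it when $\Sigma$ is known from infinite unlabeled data (their Theorem 2). They close by asking how unlabeled data should best be used and whether enough of it removes the tradeoff.

We answer both questions in their linear model, for a finite Gaussian sample. Let $R$ be the smallest factor such that some robust estimator always has expected error at most $R$ times that of the standard estimator.

| Unlabeled sample size $m$ | Optimal ratio $R$ |
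|---|---|
| $0$ | $(\kappa+1)^2/(4\kappa)$ |
| $\gamma k$ with $\gamma<1$ | order $\kappa/\log^2\big(2\min\{\kappa,\frac1{1-\gamma}\}\big)$ |
| $k$ | $(\pi^2/4+o(1))\,\kappa/\log^2\kappa$ as $\kappa\to\infty$ |
| $\gamma k$ with $1<\gamma<2$ | above $1$ for all $\kappa>1$; order $\frac1{\gamma-1}$ for large $\kappa$ |
| at least $2k+1$ | exactly $1$ |

*Table 1. The middle three rows take $k\to\infty$ first.*

The threshold $2k+1$ does not depend on $\kappa$. No unlabeled data is needed at $\Sigma=I$, yet an arbitrarily small neighborhood of $I$ requires as much as the class of all covariances (Section 3). For ill-conditioned problems, the first $k$ unlabeled inputs improve on plain augmentation by only a factor $(\log\kappa/\pi)^2$. Another one percent brings the ratio down to at most about $100$, whatever $\kappa$ is (Section 4).

## 2 Setup

Targets are $y=x^\top\theta^\star$ with $x\sim N(0,\Sigma)$. The standard error of $\theta$ is $L_{\rm std}(\theta)=\|\theta-\theta^\star\|_\Sigma^2$, where $\|u\|_\Sigma^2=u^\top\Sigma u$. The perturbation sets $T(x)$ are known and consistent, meaning that $\theta^\star$ lies in
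$$\mathcal V=\{\theta:(x'-x)^\top\theta=0\text{ for all }x\text{ and }x'\in T(x)\}.$$
On $\mathcal V$, robust and standard error coincide.

**Standard and augmented estimators.** As in Theorems 1 and 2 of Raghunathan et al., the labeled data $(X_{\rm std},y_{\rm std})$ are fixed. Let $\hat\theta_{\rm std}$ be their minimum norm interpolant. The invariant interpolants form an affine space
$$\mathcal A=\{\theta\in\mathcal V:X_{\rm std}\theta=y_{\rm std}\}=\hat\theta_{\rm aug}+U,$$
where $\hat\theta_{\rm aug}$ is its element of minimum norm. We assume $k=\dim U\ge1$ and $\hat\theta_{\rm aug}\ne\hat\theta_{\rm std}$, since otherwise there is no tradeoff.

**The optimal ratio.** A *robust estimator* $\hat\theta$ is any measurable, possibly randomized map from $m$ independent inputs $\tilde x_i\sim N(0,\Sigma)$ into $\mathcal A$. For $1<\kappa<\infty$, define
$$R(k,m,\kappa)=\inf_{\hat\theta}\ \sup_{\kappa^{-1}I\preceq\Sigma\preceq I}\ \sup_{\theta^\star\in\mathcal A}\ \frac{\mathbb E\,L_{\rm std}(\hat\theta)}{L_{\rm std}(\hat\theta_{\rm std})}.$$
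Appendix A shows that this value is the same for all labeled sets and perturbations with the given $k$. It also shows that, on suitable labeled sets, our lower bounds hold for estimators in $\mathcal V$ that do not interpolate.

**Notation.** We write $\varepsilon=1/\kappa$. The lower and upper limits of $R(k,\lfloor\gamma k\rfloor,\kappa)$ as $k\to\infty$ are $R^-(\gamma,\kappa)$ and $R^+(\gamma,\kappa)$. Both are nonincreasing in $\gamma$.

## 3 Analysis of exact elimination

### 3.1 A simple equivalent problem

Let $e$ be the unit vector along $\hat\theta_{\rm std}-\hat\theta_{\rm aug}$. Only the components of the inputs in $U\oplus\mathbb Re$ matter (Appendix A). From now on we work in this space, identified with $\mathbb R^{k+1}$, with $e$ as the last basis vector. We describe an estimator by
$$h=\frac{\hat\theta_{\rm std}-\hat\theta}{\|\hat\theta_{\rm std}-\hat\theta_{\rm aug}\|},\qquad e^\top h=1.$$
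The augmented estimator is $h=e$. RST with infinite data minimizes $\|h\|_\Sigma$, which gives $h^\star=\sigma^2\Sigma^{-1}e$ with $\sigma^2=1/(e^\top\Sigma^{-1}e)$. Define the normalized bias and variance
$$b^2=\|\mathbb Eh-h^\star\|_\Sigma^2/\sigma^2,\qquad v=\mathbb E\|h-\mathbb Eh\|_\Sigma^2/\sigma^2 .$$

**Lemma 1.** *For fixed $\Sigma$, the supremum of the error ratio over $\theta^\star$ is*
$$\mathrm{ratio}=\sup_{t\ge0}\frac{(b+t)^2+v}{1+t^2}.$$
*In particular,*
$$\max\{1+b^2,\ b^2+v\}\le\mathrm{ratio}\le1+b^2+v=\mathbb E\|h\|_\Sigma^2/\sigma^2. \tag{1}$$

Combining this with classical facts gives two baselines.

**Proposition 1.** *(a) $R(k,0,\kappa)=(\kappa+1)^2/(4\kappa)$, and $\hat\theta_{\rm aug}$ attains it.*

*(b) For $m\ge k+2$, RST with the sample covariance in place of $\Sigma$ has ratio $\max\{1,k/(m-k-1)\}$ for every $\Sigma$.*

Both proofs are in Appendix A. By part (a), no change of inductive bias improves the worst case of the augmented estimator.

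### 3.2 General characterization

Sample RST ignores the bound $\kappa$. When $\Sigma$ is known to be close to $I$, one might expect shrinkage toward $I$ to save most of the unlabeled data. For exact elimination it saves none.

**Theorem 1.** *Let $\kappa>1$.*

*(a) $R(k,m,\kappa)=1$ if and only if $m\ge2k+1$.*

*(b) If $\gamma<2$, then $R^-(\gamma,\kappa)>1$.*

Part (a) is proved in Appendix B. By (1), any bias makes the ratio exceed one for some $\theta^\star$, while an unbiased estimator has $v>1$ until $m=2k+1$. Part (b), proved in Appendix D, says that the gap does not vanish as the dimension grows.

## 4 Robust self-training at many scales

Our main result gives the size of the tradeoff when it cannot be eliminated.

**Theorem 2.** *As $\gamma\to1$ and $\kappa\to\infty$, at arbitrary relative rates,*
$$\frac1{R^\pm(\gamma,\kappa)}=(1+o(1))\left[(\gamma-1)_++\frac4{\pi^2\kappa}\log^2\min\Big\{\kappa,\frac1{|\gamma-1|}\Big\}\right].$$
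*In particular, $R^\pm(1,\kappa)\sim\dfrac{\pi^2}{4}\dfrac{\kappa}{\log^2\kappa}$.*

**Corollary 1.** *For all $0\le\gamma\le2$ and $\kappa>1$, up to universal constant factors,*
$$1/R^\pm(\gamma,\kappa)\asymp(\gamma-1)_++\kappa^{-1}\log^2\big(2\min\{\kappa,1/|\gamma-1|\}\big).$$

The proofs are in Appendix E. They rest on two lemmas that reduce both bounds to one scalar problem.

### 4.1 The estimator

The ridge-regularized RST estimator is
$$\hat\theta_\lambda=\arg\min_{\theta\in\mathcal A}\ \frac1m\sum_{i=1}^m(\tilde x_i^\top\theta-\tilde x_i^\top\hat\theta_{\rm std})^2+\lambda\|\theta\|^2 .$$
It corresponds to $h\propto(\hat\Sigma+\lambda)^{-1}e$, where $\hat\Sigma$ is the sample covariance. In high dimensions its mean is nearly proportional to $(\Sigma+\tau)^{-1}e$, for an effective penalty $\tau\ge\lambda$. We therefore describe a combination of these estimators by a *filter*
$$B(s)=\rho_\infty+\int\frac{\rho(d\tau)}{s+\tau}.$$
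Here $\rho_\infty\in\mathbb R$, and $\rho$ is a finite signed measure with compact support in $\{\tau>0:\gamma(1+\tau)>1\}$. With each filter we associate
$$\Gamma_B(s)=\iint\frac{\rho(d\tau)\,\rho(d\tau')}{[\gamma(1+\tau)(1+\tau')-1](s+\tau)(s+\tau')},\qquad \Psi_B=2B-sB^2-s\Gamma_B .$$
The function $\Gamma_B$ measures the variance of the combination.

**Lemma 2.** *Suppose $\rho_\infty>0$, $\rho\ge0$ and $s\Psi_B(s)\ge\eta>0$ on $[\varepsilon,1]$. Then a data-dependent convex combination of $\hat\theta_{\rm aug}$ and the $\hat\theta_\lambda$ has worst-case ratio at most $1/\eta+o(1)$ as $k\to\infty$. Hence $R^+(\gamma,\kappa)\le1/\eta$.*

### 4.2 The lower bound

Let $\nu$ be a probability measure with $r+1\ge2$ atoms in $[\varepsilon,1)$. Choose a symmetric matrix
$$\Sigma_0=\begin{pmatrix}S&c\\c^\top&*\end{pmatrix}\in\mathbb R^{(r+1)\times(r+1)}$$
whose spectral measure at the last basis vector is $\nu$. Call $\nu$ *admissible* if $S\succ(1-1/\gamma)I$, which always holds for $\gamma\le1$.

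We hide $\Sigma_0$ in a random subspace. Let $O$ be a uniformly random $k\times r$ matrix with orthonormal columns, and set
$$\Sigma_O=I+\tilde O(\Sigma_0-I)\tilde O^\top,\qquad\tilde O=\mathrm{diag}(O,1).$$
On these instances, every estimator is asymptotically matched by some filter.

**Lemma 3.** *Let $\gamma>0$ and let $\nu$ be admissible. Take any sequence of estimators with $k\to\infty$, $m/k\to\gamma$ and $\mathbb E\|h\|^2$ bounded, where expectations include $O$. There are a subsequence and a filter $B$ with $\int B\,d\nu=1$ such that*
$$\liminf\mathbb E\big\|\mathbb E[h\mid O]\big\|_{\Sigma_O}^2\ge\int sB^2d\nu,\qquad \liminf\mathbb E\|h\|_{\Sigma_O}^2\ge\int s(B^2+\Gamma_B)\,d\nu .$$
*Consequently,*
$$R^-(\gamma,\kappa)+1\ge\frac{\int s^{-1}d\nu}{\sup_B\int\Psi_B\,d\nu}. \tag{2}$$

Lemmas 2 and 3 are proved in Appendix C.

**Why a squared logarithm?** The following heuristic guides the proof. Take $\gamma=1$ and let $B$ vary slowly in $t=\log(1/s)$. Then $s\Gamma_B\approx(\pi^2/4)(dB/dt)^2$, so keeping $\Psi_B$ positive requires $(\pi^2/4)(dB/dt)^2\le2B$. Thus $\sqrt B$ grows at most linearly in $t$, and $B(\varepsilon)$ is at most about $(2/\pi^2)\log^2\kappa$. The ratio is then about $1/(2\varepsilon B(\varepsilon))$. Our hard covariances enforce this constraint by placing eigenvalues across the scales between $\varepsilon$ and $1$.

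## 5 Related Work

**Unlabeled data and robustness.** RST was introduced by Carmon et al. (2019), Najafi et al. (2019) and Uesato et al. (2019), following the sample complexity gap of Schmidt et al. (2018). Attias et al. (2022) study the semi-supervised sample complexity of reaching a prescribed robust error. Comparison with the standard estimator on every instance is the criterion of Raghunathan et al. (2020). Khani and Liang (2021) use RST, with more unlabeled inputs than dimensions, to remove a spurious feature without changing predictions. We know of no earlier lower bound for this criterion over all robust estimators.

**Least squares.** The quantity $k/(m-k-1)$ is classical. It is the minimax excess risk of Gaussian regression with unrestricted coefficients (see Mourtada, 2022) and the least variance of an unbiased estimator (see Sridhar et al., 2020). It is also close to the "twice the dimension" rule of Reed et al. (1974) in array processing. The minimax result would give Theorem 1(a) for unrestricted $\Sigma$. For finite $\kappa$ we show that unbiasedness is forced, and then use the Lehmann–Scheffé completeness argument. Theorems 1(b) and 2 must handle biased estimators and do not follow from these results.

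**Shrinkage in high dimensions.** By (1), $R$ is within $1$ of the minimax relative variance $\inf_h\sup_\Sigma\mathbb E\|h\|_\Sigma^2/\sigma^2$ of a minimum variance portfolio, so Theorem 2 applies to that problem too. Rubio et al. (2012) analyze linear shrinkage for such portfolios. Dicker (2016) proves that ridge regression is asymptotically minimax over spheres for isotropic designs, and Lemma 3 is in the same spirit. Donoho and Ghorbani (2018) derive optimal equivariant shrinkers for spikes above the bulk, whereas our spikes lie below it. Dobriban and Sheng (2020) combine ridge estimators fitted on disjoint samples. Lu (2026) obtains minimax rates for a single linear functional in terms of the condition number and aspect ratio.

## 6 Conclusion

For Gaussian inputs, the infinite-data guarantee for RST holds in expectation with $2k+1$ unlabeled inputs, and no robust estimator achieves it with fewer. Near $m=k$, a multiscale average of regularized RST estimators is asymptotically optimal, including the constant. These results concern linear predictors and the worst case over $(\Sigma,\theta^\star)$ for a fixed labeled set. They leave open the ratio averaged over random labeled sets, and its exact value at fixed $(\gamma,\kappa)$.

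## Appendix A. Reduction and baselines

### A.1 Reduction to $k+1$ dimensions

Both $\hat\theta_{\rm std}$ and $\hat\theta_{\rm aug}$ are orthogonal to $U$, so $e\perp U$. Both errors in the definition of $R$ depend only on the compression of $\Sigma$ to $U\oplus\mathbb Re$, whose spectrum lies in $[\varepsilon,1]$. Upper bounds therefore transfer by projecting the inputs.

Conversely, extend a covariance on this subspace by the identity on its orthogonal complement. The extra coordinates are then independent randomization. By Jensen's inequality, averaging out randomization does not increase the error, so we consider only nonrandomized estimators.

We write the $m\times(k+1)$ sample matrix as $X=[W\ z]$. If $S$ is the covariance of a row of $W$, then $z=W\beta+\sigma\zeta$, where $\zeta\sim N(0,I_m)$ is independent of $W$ and $h^\star=(-\beta,1)$.

**Estimators that do not interpolate.** Take $d=k+2$, $\mathcal V=\{\theta_2=0\}$, $X_{\rm std}=(1,\eta,0,\dots,0)$ and $y_{\rm std}=1$. Then $e^\top x\propto x_2-\eta x_1$. Let $x_1\sim N(0,1)$ be independent of $(x_3,\dots,x_d,e^\top x)$, and give the latter any covariance with spectrum in $[1/\kappa',1]$, where $1<\kappa'<\kappa$. For small $\eta>0$, a fixed rescaling puts the spectrum of the full covariance in $[1/\kappa,1]$. Resetting the first coordinate of any $\hat\theta\in\mathcal V$ to $1$ moves it into $\mathcal A$ without increasing its error. Its worst-case ratio is therefore at least $R(k,m,\kappa')$.

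### A.2 Proof of Lemma 1

Normalize $\hat\theta_{\rm std}-\theta^\star$ in the same way as $h$. The result is $h^\star+u$, where $u$ ranges over $U$. Since $h^\star$ is $\Sigma$-orthogonal to $U$, the error ratio is
$$\frac{\|\mathbb Eh-h^\star-u\|_\Sigma^2+\sigma^2v}{\sigma^2+\|u\|_\Sigma^2}.$$
Maximizing over $\|u\|_\Sigma=\sigma t$ gives the formula. For (1), use $t=0$, the identity $\sup_t(b+t)^2/(1+t^2)=1+b^2$, and the same orthogonality. ∎

### A.3 Proof of Proposition 1

(a) For deterministic $h$ the ratio is $\|h\|_\Sigma^2/\sigma^2$. For $h=e$, Kantorovich's inequality gives
$$(e^\top\Sigma e)(e^\top\Sigma^{-1}e)\le(\kappa+1)^2/(4\kappa).$$
For the lower bound, fix a unit vector $u\in U$ and let $\Sigma_\pm=I-\frac{1-\varepsilon}2(e\pm u)(e\pm u)^\top$. Both matrices have $\sigma^{-2}=(1+\kappa)/2$, and their average is at least $\frac{1+\varepsilon}2I$. Since $\|h\|\ge1$, one of the two ratios is at least $(1+\kappa)(1+\varepsilon)/4$.

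(b) Sample RST is $h=(-(W^\top W)^{-1}W^\top z,\,1)$. It has $b=0$, and the inverse Wishart mean gives $v=\mathbb E\,\mathrm{tr}\,S(W^\top W)^{-1}=k/(m-k-1)$. By Lemma 1 its ratio is $\max\{1,v\}$. ∎

## Appendix B. Proof of Theorem 1(a)

Sufficiency follows from (1) and Proposition 1(b). For necessity, let $h_j=(-\hat\beta_j,1)$ have worst-case ratios tending to $1$.

Fix $s_0\in(\varepsilon,1)$. Consider the laws $P_{S,\beta}$ with $\sigma^2=s_0$ and $(S,\beta)$ in a small neighborhood of $(s_0I,0)$. Their covariances have spectrum in $[\varepsilon,1]$, and their likelihood ratios with respect to $P_0=P_{s_0I,0}$ lie in $L^2(P_0)$.

By (1), $\mathbb E_0\|\hat\beta_j\|^2\le1+o(1)$ and $\mathbb E_{S,\beta}\hat\beta_j\to\beta$. A weak subsequential limit $\hat\beta$ in $L^2(P_0)$ therefore satisfies
$$\mathbb E_0\|\hat\beta\|^2\le1,\qquad\mathbb E_{S,\beta}\hat\beta=\beta$$
throughout the neighborhood. This is an exponential family with an open parameter set, so we may differentiate at $\beta=0$. We obtain
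$$\mathbb E_{S,0}[NW]=I,\qquad\text{where }N=\mathbb E_0[\hat\beta z^\top\mid W]/s_0 .$$

As $S$ ranges over an open set, $W^\top W$ is a complete sufficient statistic for the law of $W$. Hence $\mathbb E_0[NW\mid W^\top W]=I$. Since $NW$ vanishes on the kernel of $W^\top W$, the latter is almost surely invertible. Bessel's inequality in $z$, followed by conditional Jensen, gives
$$1\ge s_0\,\mathbb E_0\|N\|_F^2\ge s_0\,\mathbb E_0\|NW(W^\top W)^{-1/2}\|_F^2\ge s_0\,\mathbb E_0\,\mathrm{tr}(W^\top W)^{-1}.$$
The right side is $k/(m-k-1)$ for $m\ge k+2$ and is infinite otherwise. Thus $m\ge2k+1$. ∎

## Appendix C. Reduction to filters

Throughout this appendix $k\to\infty$ and $m/k\to\gamma>0$, with $\gamma$ and $\kappa$ fixed.

### C.1 Ridge asymptotics

Let $\Sigma$ run through any sequence with spectra in $[\varepsilon,1]$. For $\lambda>0$, let $\tau>0$ be the unique solution of
$$\lambda=\tau\big(1-\tfrac1m\mathrm{tr}\,\Sigma(\Sigma+\tau)^{-1}\big). \tag{3}$$
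We use the following deterministic equivalent (Rubio and Mestre, 2011, Theorem 1; see also Dobriban and Sheng, 2020, Section 3). For deterministic matrices $\Theta$ of bounded trace norm,
$$\mathrm{tr}\,\Theta\big[\lambda(\hat\Sigma+\lambda)^{-1}-\tau(\Sigma+\tau)^{-1}\big]\to0 \tag{4}$$
in probability. The expression is bounded, so it also converges in $L^2$.

Equation (3) gives $\lambda\le\tau\le\lambda+(k+1)/m$ and $d\lambda/d\tau\ge\lambda/\tau$. Both terms in (4) are therefore uniformly Lipschitz in $\lambda$ on compact subsets of $(0,\infty)$, and $\lambda$ may vary with $k$ in such a set.

Put $G=(\hat\Sigma+\lambda)^{-1}$ and $g=(\lambda/\tau)Ge$, and use primes for a second penalty. We claim that
$$\mathbb E\,g^\top\Sigma g'=\frac{e^\top\Sigma(\Sigma+\tau)^{-1}(\Sigma+\tau')^{-1}e}{1-q}+o(1),\qquad q=\tfrac1m\mathrm{tr}\,\Sigma^2(\Sigma+\tau)^{-1}(\Sigma+\tau')^{-1}. \tag{5}$$

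This follows from the standard leave-one-out argument. Let $G_-$ omit $\tilde x_1$. Then $G\tilde x_1=G_-\tilde x_1/(1+\tilde x_1^\top G_-\tilde x_1/m)$. The denominator is at least $1$, and it equals $\tau/\lambda+o_P(1)$ by Chebyshev's inequality, (4) and (3). Moreover $e^\top G_-\tilde x_1$ has bounded moments, and $\mathbb E\|(G-G_-)e\|^2=O(1/m)$. Hence
$$\mathbb E\,e^\top G\hat\Sigma G'e=\mathbb E(e^\top G\tilde x_1)(\tilde x_1^\top G'e)=\mathbb E\,g^\top\Sigma g'+o(1).$$
For penalties bounded apart, apply (4) to $G\hat\Sigma G'=(\lambda G-\lambda'G')/(\lambda-\lambda')$. Since (3) gives $\lambda-\lambda'=(\tau-\tau')(1-q)$, we obtain (5). Uniform Lipschitz continuity extends it to all pairs.

For a filter $B$, let $g_B=\rho_\infty e+\int g\,\rho(d\tau)$, with $\lambda$ determined from $\tau$ by (3). For large $k$, these values of $\lambda$ exceed a constant $\lambda_0>0$ independent of $\Sigma$, because $\lambda\ge\tau(1-\frac{k+1}{m(1+\tau)})$. Also
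$$q\le\frac1{\gamma(1+\tau)(1+\tau')}+o(1),$$
with equality when $\Sigma-I$ has bounded rank.

Let $\nu$ be the spectral measure of $\Sigma$ at $e$. By (4), (5) and bounded convergence, for bounded deterministic vectors $a$,
$$a^\top(g_B-B(\Sigma)e)\to0\ \text{ in }L^2,\qquad\mathbb E\|g_B\|_\Sigma^2\le\int s(B^2+\Gamma_B)\,d\nu+o(1). \tag{6}$$
The inequality holds when $\rho\ge0$. When $\Sigma-I$ has bounded rank, it is an equality for every signed $\rho$.

### C.2 Proof of Lemma 2

We estimate the penalties from the data. Set $\hat\tau(\lambda)=1/\mathrm{tr}(XX^\top+m\lambda I)^{-1}$. By (4) with $\Theta=I/m$,
$$\lambda/\hat\tau(\lambda)=1-\tfrac1m\mathrm{tr}\,\hat\Sigma(\hat\Sigma+\lambda)^{-1}=\lambda/\tau+o_P(1).$$
Cauchy–Schwarz gives $d\hat\tau/d\lambda\ge1$. Thus the minimizer $\hat\lambda(\tau)$ of $|\hat\tau(\cdot)-\tau|$ on $[\lambda_0,\tau]$ differs from the value in (3) by $o_P(1)$. Define
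$$\hat g=\rho_\infty e+\int\frac{\hat\lambda(\tau)}\tau(\hat\Sigma+\hat\lambda(\tau))^{-1}e\,\rho(d\tau),\qquad h=\frac{\hat g}{e^\top\hat g}.$$
This is a convex combination of the stated form. The vector $\hat g$ is bounded, $e^\top\hat g\ge\rho_\infty$, and $\hat g-g_B\to0$ in $L^2$.

Write $I_1=\int B\,d\nu$ and $I_2=\int s(B^2+\Gamma_B)\,d\nu$. By (6), $\mathbb E\|h\|_\Sigma^2\le I_2/I_1^2+o(1)$. Moreover,
$$I_1^2/I_2\ge2I_1-I_2=\int\Psi_B\,d\nu\ge\eta\int s^{-1}d\nu=\eta/\sigma^2 .$$
By (1) the ratio is at most $1/\eta+o(1)$. This holds along every sequence of covariances, and hence uniformly. ∎

### C.3 Proof of Lemma 3

**Step 1: the posterior mean of $O$.** Write $\hat S=W^\top W/m$, $\hat c=W^\top z/m$ and
$$\Sigma_0^{-1}-I=\begin{pmatrix}A&a\\a^\top&*\end{pmatrix}.$$
Then $A\succ0$ and $AS+ac^\top=I-S$. Up to terms free of $O$, the log-likelihood is
$$\ell(O)=-\tfrac m2\mathrm{tr}(AO^\top\hat SO)-m\,\hat c^\top Oa.$$
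Its gradient is $-mD$, where $D=\hat SOA+\hat ca^\top$.

Let $\partial$ denote differentiation along the rotations generated by $e_ie_l^\top-e_le_i^\top$. Invariance of the prior gives $\mathbb E[\partial O_{lj}+O_{lj}\,\partial\ell\mid X]=0$. Summing over $l$,
$$\sum_l\partial O_{lj}=-(k-1)O_{ij},\qquad\sum_lO_{lj}\,\partial\ell=-m(D-OD^\top O)_{ij}.$$
Therefore
$$\mathbb E\big[D+O\big(\tfrac{k-1}mI-D^\top O\big)\,\big|\,X\big]=0.$$
By the law of large numbers in dimension $r+1$, $D^\top O\to AS+ac^\top=I-S$ in $L^2$. With $\bar O=\mathbb E[O\mid X]$ and $H=S-(1-1/\gamma)I\succ0$, this gives
$$\mathbb E\|\hat S\bar OA+\bar OH+\hat ca^\top\|_F^2\to0 .$$

Choose a basis $v_1,\dots,v_r$ with $Hv_j=\lambda_jAv_j$. Every $\lambda_j$ is positive, so
$$\bar OAv_j+(a^\top v_j)(\hat S+\lambda_j)^{-1}\hat c\to0\quad\text{in }L^2 .$$

Let $g_j$ be the vector $g$ at penalty $\lambda_j$. Its effective penalty does not depend on $O$. By (3), it converges to some $\tau_j>0$ with $\gamma(1+\tau_j)>1$. By block inversion, the first $k$ coordinates of $g_j$ equal $-(e^\top g_j)(\hat S+\lambda_j)^{-1}\hat c$. Here $e^\top g_j$ tends to a positive constant, and $\|(\hat S+\lambda_j)^{-1}\hat c\|\le\|z\|/(2\sqrt{m\lambda_j})$.

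It follows that $\bar O-M\to0$ in $L^2$, for a matrix $M$ whose columns are fixed linear combinations of the first $k$ coordinates of the $g_j$. Here and below we apply C.1 conditionally on $O$. By rotation invariance, the error terms do not depend on $O$.

**Step 2: comparison with an arbitrary estimator.** By (4), $O^\top M$ converges in $L^2$ to a deterministic matrix $K$. By Step 1, $\mathbb EM^\top M=\mathbb EO^\top M+o(1)\to K$, so $K$ is symmetric.

Write $h=(\hat u,1)$, and pass to a subsequence along which $\mathbb EO^\top\hat u\to f$. Step 1 also gives $\mathbb EM^\top\hat u\to f$. If $Kw=0$, then $\mathbb E\|Mw\|^2\to0$, so $w^\top f=0$. Hence $f$ lies in the range of $K$. Fix $w$ with $f=Kw$.

Let $h'=(Mw,1)$ and $n=(I-OO^\top)Mw$. Both $\mathbb E\,\hat u^\top n$ and $\mathbb E\|n\|^2$ tend to $f^\top w-\|f\|^2$. Therefore
$$\mathbb E\|(I-OO^\top)\hat u\|^2\ge2\,\mathbb E\,\hat u^\top n-\mathbb E\|n\|^2=\mathbb E\|n\|^2+o(1).$$
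Now use the decomposition
$$\|h\|_{\Sigma_O}^2=\|(O^\top\hat u,1)\|_{\Sigma_0}^2+\|(I-OO^\top)\hat u\|^2.$$
Jensen's inequality, together with $O^\top Mw\to f$ in $L^2$, gives
$$\mathbb E\|h\|_{\Sigma_O}^2\ge\mathbb E\|h'\|_{\Sigma_O}^2-o(1),\qquad\mathbb E\|\mathbb E[h\mid O]\|_{\Sigma_O}^2\ge\|(f,1)\|_{\Sigma_0}^2-o(1).$$

The last coordinates of the $g_j$ converge to constants, which can be absorbed into $\rho_\infty$. So $h'-g_B\to0$ in $L^2$ for some filter $B$. By (6), $(f,1)=B(\Sigma_0)e$, $\int B\,d\nu=1$, and $\mathbb E\|h'\|_{\Sigma_O}^2\to I_2=\int s(B^2+\Gamma_B)\,d\nu$. This proves the first claim.

For (2), apply the claim to nearly minimax estimators along a sequence attaining $R^-$. Their second moments are bounded by (1) and Proposition 1(a). By (1), $R^-+1\ge I_2\int s^{-1}d\nu$. Finally, the filter $B/I_2$ satisfies $\int\Psi_{B/I_2}\,d\nu=1/I_2$. ∎

## Appendix D. The scalar problem

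### D.1 A change of variables

From here on $x$ and $y$ denote scalars. Set
$$x=x(s)=\frac{1-\sqrt\gamma(1-s)}{1+\sqrt\gamma(1-s)},\qquad p=-x(-\tau),\qquad\mu(dp)=\frac{\sqrt\gamma}2(1-p)^2\rho(d\tau).$$
The allowed values of $\tau$ correspond to $|x(0)|<p<1$. Direct calculation gives
$$\frac1{s+\tau}=\frac{\sqrt\gamma(1-p)(1+x)}{2(x+p)},\qquad\frac1{\gamma(1+\tau)(1+\tau')-1}=\frac{(1-p)(1-p')}{2(p+p')},$$
$$s(1+x)=(1+\gamma^{-1/2})(x-x(0)). \tag{7}$$
Thus $B(s)=F(x)$ and $\Gamma_B(s)=\frac12(1+x)^2V(x)$, where
$$F(x)=F_\infty+\int\frac{\mu(dp)}{x+p},\qquad V(x)=\iint\frac{\mu(dp)\,\mu(dp')}{(p+p')(x+p)(x+p')},$$
and $F_\infty=\rho_\infty+\int\mu(dp)/(1-p)$.

Let $\varphi(y)=\int\frac y{p^2+y^2}\mu(dp)$. For $x>0$,
$$F(x)=F_\infty+\frac2\pi\int_0^\infty\frac{y\,\varphi(y)}{x^2+y^2}dy,\qquad V(x)=\frac2\pi\int_0^\infty\frac{\varphi(y)^2}{x^2+y^2}dy. \tag{8}$$
These follow from two elementary integrals, valid for $a,b,c>0$:
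$$\int_0^\infty\frac{y^2\,dy}{(y^2+a^2)(y^2+b^2)}=\frac{\pi}{2(a+b)},$$
$$\int_0^\infty\frac{y^2\,dy}{(y^2+a^2)(y^2+b^2)(y^2+c^2)}=\frac\pi{2(a+b)(b+c)(a+c)}.$$

For negative arguments we use a reflection identity. If $0<\xi<|x(0)|$, subtracting the kernels gives
$$V(-\xi)-V(\xi)=2\xi\Big(\int\frac{\mu(dp)}{p^2-\xi^2}\Big)^2=\frac{(F(-\xi)-F(\xi))^2}{2\xi}. \tag{9}$$

### D.2 Proof of Theorem 1(b)

By monotonicity we may assume $1<\gamma<2$. Suppose that $R^-=1$. Choose distinct points $s_0,s_1,\dots$ in a compact subinterval of $(\max\{\varepsilon,1/2\},1)$, and put $x_j=x(s_j)>0$. Let $\nu_r$ have mass proportional to $2^{-j}s_j$ at $s_j$, for $j\le r$. It is admissible because $\Sigma_0\succ I/2$.

By (1) and Lemma 3, there is a filter with
$$\int B\,d\nu_r=1,\qquad\int sB^2d\nu_r\le\sigma^2,\qquad\int s(B^2+\Gamma_B)\,d\nu_r\le2\sigma^2,$$
where $\sigma^{-2}=\int s^{-1}d\nu_r$. The first two relations force equality in Cauchy–Schwarz, so $B(s_j)=\sigma^2/s_j$. Thus $B_r=B/\sigma^2$ satisfies
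$$B_r(s_j)=1/s_j\quad(j\le r),\qquad\sum_{j\le r}2^{-j}s_j^2\,\Gamma_{B_r}(s_j)\le2. \tag{10}$$

By (8), the associated functions $\varphi_r$ are bounded in $L^2(dy/(1+y^2))$. Let $\varphi$ be a weak subsequential limit.

The formulas of D.1 also hold for the function $1/s$, which corresponds to $\tau=0$ and $p=-x(0)>0$. For this function $s^2\Gamma(s)=1/(\gamma-1)$. Denote its associated function by $\varphi_\star$.

The differences $F(x_j)-F(x_0)$ in (8) are weakly continuous in $\varphi$. Hence
$$\zeta\mapsto\int_0^\infty\frac{y\,(\varphi-\varphi_\star)(y)}{(x_0^2+y^2)(\zeta+y^2)}dy$$
vanishes at $x_j^2$ for every $j\ge1$. These points accumulate in $(0,\infty)$, so this analytic function vanishes identically. Uniqueness of the Stieltjes transform gives $\varphi=\varphi_\star$. Weak lower semicontinuity and Fatou's lemma in (10) now give $2/(\gamma-1)\le2$, which contradicts $\gamma<2$. ∎

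## Appendix E. Proof of Theorem 2

Put $\delta=\gamma-1$, $\omega=\max\{\varepsilon,|\delta|\}$ and $L=\log(1/\omega)\to\infty$. Fix $\alpha\in(0,1)$. Implied constants may depend on $\alpha$, which tends to zero at the end.

### E.1 Lower bound on $R^-$

We may assume $|\delta|\ge4\varepsilon$. Otherwise, increase $\delta$ to $4\varepsilon$. This does not increase $R^-$, and it changes the claimed formula by a factor $1+o(1)$. Now $\omega=|\delta|$, the number $\xi=|x(\varepsilon)|$ is of order $\omega$, and $x(\varepsilon)$ has the sign of $-\delta$.

**The hard spectrum.** On $J=[x_-,1/2]$, with $x_-=\sqrt L\,\omega$, define
$$N(x)=\frac{(1+\alpha)L}{\alpha L+\log(1/x)},\qquad u(x)=xN'(x)=\frac{N(x)^2}{(1+\alpha)L}.$$
Then $1\le N=O(1)$ and $u\asymp1/L$ on $J$. Split $J$ into finitely many intervals with endpoint ratio at most $1+1/L$. Form $\nu_1$ by moving the mass of $u(x)\,dx/x$ on each interval to its left endpoint.

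In the coordinate $x$, let $\nu$ be $\nu_1$ plus unit atoms at $x(\varepsilon)$ and at $1/2$. Bound (2) does not depend on the normalization of $\nu$, and $\int s^{-1}d\nu\ge1/\varepsilon$.

We check admissibility. By (7), every atom other than $s=\varepsilon$ has $s\gtrsim\sqrt L\,\omega$, and these atoms have total mass $O(1)$. Write a vector $v\perp e$ in the eigenbasis of $\Sigma_0$, with index $0$ for the eigenvalue $\varepsilon$. Cauchy–Schwarz gives $v_0^2=O(\sum_{j\ge1}v_j^2)$. Thus $v^\top\Sigma_0v\gtrsim\sqrt L\,\omega\|v\|^2$, whereas $1-1/\gamma\le\omega$.

**Bounding every filter.** All estimates below are uniform in $B$. We first show that
$$\Psi_B(\varepsilon)\le2F(\xi)+(1+o(1))\,\delta_+/\varepsilon. \tag{11}$$
For $\delta<0$ this is immediate. For $\delta>0$, put $\Delta=F(-\xi)-F(\xi)$. By (9) and $V(\xi)\ge0$,
$$\Psi_B(\varepsilon)\le2F(\xi)+2\Delta-\frac{\varepsilon(1-\xi)^2}{4\xi}\Delta^2\le2F(\xi)+\frac{4\xi}{\varepsilon(1-\xi)^2}.$$
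Since $\xi<|x(0)|\le\delta/4$, (11) follows.

On $J$, (7) gives $\Psi_B\le2F-(1-o(1))xV$. At the atom $x=1/2$ we use $\Psi_B\le2F-sF^2$ instead, where $s\asymp1$. Write each linear term as $F(1/2)+(F-F(1/2))$. The terms in $F(1/2)$ form a concave quadratic whose maximum is $O(1)$. By (8), the remaining terms that involve $B$ equal
$$\frac2\pi\int_0^\infty\big(2\varphi P-(1-o(1))\varphi^2Q\big)\frac{dy}y\ \le\ (1+o(1))\frac2\pi\int_0^\infty\frac{P^2}Q\frac{dy}y,$$
where
$$P(y)=\int\Big(\frac{y^2}{x^2+y^2}-\frac{y^2}{1/4+y^2}\Big)\nu_2(dx),\qquad Q(y)=\int\frac{xy}{x^2+y^2}\,\nu_1(dx),$$
and $\nu_2$ is $\nu_1$ plus a unit atom at $\xi$. Note that $0\le P=O(1)$. We bound $\int(P^2/Q)\,dy/y$ on four ranges.

1. For $Lx_-\le y\le1/L$, both $N$ and $u$ vary by a factor $1+o(1)$ on $[y/\sqrt L,\,2\sqrt L\,y]$. Hence
$$P(y)\le\nu_2\big((0,\sqrt L\,y]\big)+O(1/L)\le(1+o(1))N(y),\qquad Q(y)\ge(1-o(1))\tfrac\pi2u(y).$$
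This range has logarithmic length at most $L$, so it contributes at most $(1+o(1))\frac2\pi(1+\alpha)L^2$.
2. The rest of $J$ has logarithmic length $O(\log L)$, and there $Q\gtrsim1/L$. It contributes $O(L\log L)$.
3. For $y<x_-$, we have $P\lesssim\min\{1,y^2/\omega^2\}$ and $Q\gtrsim y/(Lx_-)$. The contribution is $O(Lx_-/\omega)=O(L^{3/2})$.
4. For $y>1/2$, we have $P\lesssim y^{-2}$ and $Q\gtrsim1/(Ly)$. The contribution is $O(L)$.

Substituting into (2),
$$R^-+1\ge\frac{1-o(1)}{\delta_++(1+\alpha)\frac4{\pi^2}\varepsilon L^2}. \tag{12}$$
The right side tends to infinity, so the additive $1$ is negligible.

### E.2 Upper bound on $R^+$

Let $a=(1-\alpha)4/\pi^2$. Take $F_\infty=1$ and $\mu(dp)=\psi(p)\,dp$ on $[L\omega,1/2]$, where
$$\psi(p)=L^{-1/4}+a\big(\log(1/p)-\sqrt L\big)_+ .$$
The support lies in the allowed range. The total mass of $\mu$ is $o(1)$, so $\rho\ge0$ and $\rho_\infty=1-o(1)>0$.

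For $x>0$, put $t=\log(1/x)-\sqrt L$. In the definition of $V$, use $2\psi(p)\psi(p')\le\psi(p)^2+\psi(p')^2$ and extend the integrals to $(0,\infty)$. Integrating out $p'$ and substituting $p=xe^{-y}$ gives
$$xV(x)\le\int_{-\infty}^\infty\big(L^{-1/4}+a(t+y)_+\big)^2\frac{y}{2\sinh y}\,dy. \tag{13}$$
The weight $y/(2\sinh y)$ has total mass $\pi^2/4$ and exponential tails.

For $x\ge\sqrt L\,\omega$, (7) gives $s\asymp x$ and $s\Gamma_B=(1+o(1))(1+x)\,xV$. In this range we also have $s(F-1)\le(s/x)\int d\mu=o(1)$. We distinguish three cases.

1. **$x\ge e^{-\sqrt L/2}$.** Here $t\le-\sqrt L/2$, so (13) gives $xV=o(1)$. Since $F\ge1$ and $sF\le1+o(1)$, we get $\Psi_B\ge(1-o(1))F$.

2. **$\sqrt L\,\omega\le x\le e^{-\sqrt L/2}$.** Here $sF=o(1)$. Restricting the integral for $F$ to $p\ge Lx$ gives
$$2F\ge(1-o(1))\big(L^{1/4}+a(t-\log L)_+^2\big).$$
By (13) and Minkowski's inequality, $xV\le\frac{\pi^2}4a^2(t_++O(1))^2$. Because $\log^2L=o(L^{1/4})$, this is at most $(1-\alpha+o(1))\,2F$. Hence $\Psi_B\ge\alpha F$.

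3. **$x\le\sqrt L\,\omega$.** Since $x\ge-\omega$, we have $x+p=(1+o(1))p$ on the support of $\mu$. Thus $2F=(1+o(1))aL^2$. Using $\psi=O(L)$ and $p+p'\ge2\sqrt{pp'}$ gives $V=O(L/\omega)$. As $s=O(\sqrt L\,\omega)$, we get $s\Gamma_B=O(L^{3/2})$ and $sF=o(1)$. Hence $\Psi_B=(1+o(1))aL^2$.

The function $xF(x)$ is increasing for $x>0$. In cases 1 and 2 it follows that $s\Psi_B\gtrsim sF\gtrsim L^{5/2}\omega$. Together with case 3, this gives
$$\min_{[\varepsilon,1]}s\Psi_B\ge(1-o(1))\,a\varepsilon L^2 .$$

If $\delta>0$, replace $B$ by $\tilde B=B+\delta/(s+\tau_0)$. Expanding its kernel as a geometric series shows that $\Gamma_B(s)$ is a positive semidefinite quadratic form in $\rho$, so its square root is subadditive. Letting $\tau_0\downarrow0$, we obtain, uniformly on $[\varepsilon,1]$,
$$\begin{aligned}\lim s\Psi_{\tilde B}&\ge2(sF+\delta)-(sF+\delta)^2-\big(s\sqrt{\Gamma_B}+\sqrt\delta\big)^2\\&=s\Psi_B+\delta-\Big(\delta^2+2\delta sF+2\sqrt{\delta\,s^2\Gamma_B}\Big).\end{aligned}$$
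The last bracket is $o(s\Psi_B+\delta)$. In cases 1 and 2, this holds because $\delta=o(s\Psi_B)$ while $sF$ and $s^2\Gamma_B$ are $O(s\Psi_B)$. In case 3, it holds because $sF=o(1)$ and $s^2\Gamma_B=o(s\Psi_B)$.

Choose $\tau_0>0$ small enough. For either sign of $\delta$, Lemma 2 now gives
$$R^+\le\frac{1+o(1)}{\delta_++(1-\alpha)\frac4{\pi^2}\varepsilon L^2}. \tag{14}$$
Letting $\alpha\downarrow0$ in (12) and (14) proves Theorem 2. ∎

### E.3 Proof of Corollary 1

Theorem 2 provides universal constants $\delta_0\in(0,1)$ and $\kappa_0$ such that the claim holds for $|\gamma-1|\le\delta_0$ and $\kappa\ge\kappa_0$. If $\kappa\le\kappa_0$ or $\gamma\ge1+\delta_0$, both sides are of order one, by (1) and Proposition 1. In the remaining case, $\gamma\le1-\delta_0$ and $\kappa\ge\kappa_0$, monotonicity gives
$$\kappa\ge R^\pm(\gamma,\kappa)\ge R^-(1-\delta_0,\kappa)\gtrsim\kappa,$$
so both sides are of order $1/\kappa$. ∎
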